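# What Can Learned Dispatch Gain? A Tight Logarithmic Law for Route-Wise Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of $N$ unmanned aerial vehicles (UAVs) patrols a grid of $K$ cells. Under a false-alarm constraint, it must detect mean shifts of unknown shape, strength, position and onset. Recent work trains the dispatch policy on simulated anomalies. We determine how much such training can gain when no position is favored. One untrained, collision-free policy detects every anomaly within a factor $O(\log(K/N))$ of the best centralized policy that knows the anomaly up to translation. The only additive losses are the times needed to cross one UAV's territory and to confirm a shift. The factor is tight: a Kakeya-type construction gives anomalies on which every single policy is slower by $\Omega(\log(K/N))$ than a tuned one. The proofs reduce the partially observable control problem to a geometric one. They also identify the optimal delay for every anomaly, up to the same losses, in terms of a Hausdorff content.

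## 1 Introduction

A mobile sensor has to reach an anomaly before it can collect evidence about it. When a small fleet monitors a large region, this search dominates the detection delay. Its duration depends on the anomaly's geometry. A compact patch, a thin front and a scattered cloud can contain equally many cells and take very different times to find.

Xia, Zhang and Liu [1] formulate this task as a partially observable Markov decision process (POMDP) with local moves and collision constraints. They train a centralized policy on simulated anomalies, and it outperforms several baselines. Their delay bound involves the policy's own visitation frequencies, so it does not compare that policy with the best possible one. This leaves three questions. What delay is achievable for a given anomaly? How much comes from routing on the evidence? How much comes from knowing what anomalies look like?

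We answer these questions up to constants and explicit overheads, for anomalies placed uniformly at random. Write $m\asymp\sqrt{K/N}$ for the side of one UAV's share of the grid. Write $W=\log(2N\alpha)/\mu_{\min}^2$ for the confirmation time, where $\alpha$ is the required in-control run length and $\mu_{\min}$ is the smallest shift. Our main conclusion is

$$
\inf_{\pi}\ \sup_{\mu}\ \frac{\mathrm{ARL}_1(\pi,\mu)}{\mathrm{ARL}_1^*(\mu)+m+W}\ \asymp\ \log\frac KN. \tag{1}
$$

Here $\mathrm{ARL}_1^*(\mu)$ is the delay of the best policy designed for the anomaly $\mu$. The upper bound $C\log(2m)$ holds for all parameter values. The lower bound holds already for unit shifts, whenever $m$ is large and $m^2\le\alpha\le e^m/(2N)$.

Three results lead to (1).

1. **Reduction (Theorem 1).** Every policy can be replaced by one whose routes are drawn before any data arrive and whose UAVs never communicate. For fixed $\mu_{\min}$, this costs a constant factor and $O(m+W)$ steps, simultaneously for all anomalies.
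2. **A universal policy (Theorem 2).** Random straight sweeps are within a logarithmic factor of optimal for every anomaly. The search time is governed by $K/(N\mathcal H(\mu))$, where $\mathcal H$ is a Hausdorff content that accounts for signal strength.
3. **A matching lower bound (Theorem 3).** No policy removes the logarithm. We construct random sets that one hidden direction sweeps efficiently, but that every fixed path sweeps poorly, however it bends.

## 2 Related Work

Table 1 compares the closest lines of research.

**Table 1: Scope of existing guarantees.**

| Line of work | Noise and false alarms | Local motion | Type of guarantee |
|---|---|---|---|
| Sampling control [2–4] | yes | no | optimal as $\alpha\to\infty$ |
| Route-wise monitoring [1, 5, 6] | yes | yes | properties of specific policy classes |
| Lévy search [7, 8] | no | yes | polylogarithmic factor for convex targets |
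| This paper | yes | yes | tight factor for all shapes |

Sampling-control theory provides asymptotically optimal procedures when sensors can switch freely between streams [2–4]. Its leading term is the confirmation time. Route-wise methods [1, 5, 6] include motion, but do not give a matching lower bound over all adaptive fleet policies for general anomaly shapes. Our statistical lower bound follows the change-of-measure tradition of Lai [9].

The closest universality results concern noiseless search. Guinard and Korman [7] show that a Cauchy walk finds convex planar targets of all sizes in nearly optimal time, although it cannot sense in flight. Stromieri, Natale and Korman [8] treat convex targets in three dimensions. Alternating travel with inspection is the idea of intermittent search [10], and the notion of sweep width comes from Koopman [11].

Our geometry builds on the theory of Favard length, the average length of a set's projections. Lemma 4 is a discrete, weighted form of Mattila's lower bound [12], combined with Frostman's construction. Peres and Solomyak [13] showed that certain random Cantor sets have expected Favard length of order $1/d$ after $d$ generations. Chang, Shmerkin and Suomala [14] study self-similar models with one square per row, which have one full projection. They prove that the order is then $(\log d)/d$.

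Proposition 2 uses the one-per-row model with a subdivision ratio that grows across scales. This retains the full projection and recovers the order $1/d$. The estimate also holds for all connected sets in place of lines, as a lower bound on arbitrary policies requires. Its first-hit step is the argument of Benjamini, Pemantle and Peres [15]. Random straight trajectories, logarithmic losses and Kakeya sets also occur in the pursuit of a moving evader on a cycle [16, 17].

## 3 Problem Formulation

**Environment dynamics.** The region is $G=\{0,\dots,n-1\}^2$, with $K=n^2\ge N$. Distances are measured in $\ell_\infty$. Cells at distance one are adjacent, and connectedness refers to this adjacency. UAV $i$ occupies $p_t^i\in G$ at time $t\ge1$, moves a distance of at most one per step, and measures only its current cell. No two UAVs may share a cell.

Fix $\mu_{\min}\in(0,1]$. A *profile* is a nonzero vector $\mu\in\mathbb R^G$ whose nonzero entries satisfy $|\mu_k|\ge\mu_{\min}$. For a change time $\tau\ge0$, the measurement at cell $k$ has law $\mathcal N(0,1)$ when $t\le\tau$ and $\mathcal N(\mu_k,1)$ when $t>\tau$. The subscript $\infty$ denotes no change.

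For $u\in\mathbb Z_n^2$, the placement $\mu^u$ is defined by $\mu^u_k=\mu_{k-u}$, with indices modulo $n$. Only placements wrap around the boundary. UAVs do not.

**Objective.** A policy $\pi$ chooses the initial positions, the moves and an alarm time $T$. It may use randomization and the whole fleet's history. It is *admissible* if $\alpha\le\mathbb E_\infty T<\infty$, where $\alpha\ge1$. Define

$$
D(\pi,\mu,\tau)=\mathbb E_{\tau,\mu}[T-\tau\mid T>\tau],
$$

$$
\mathrm{ARL}_1(\pi,\mu)=\frac1K\sum_{u}\sum_{\tau\ge0}\frac{\mathbb P_\infty(T>\tau)}{\mathbb E_\infty T}\,D(\pi,\mu^u,\tau). \tag{2}
$$

This is the steady-state delay under uniform placement. Let $\mathrm{ARL}_1^*(\mu)$ be its infimum over admissible policies, which may depend on $\mu$.

Our lower bounds concern the average (2), while our upper bounds hold for each $u$ and $\tau$. The results therefore remain true if either average is replaced by a supremum.

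**Assumptions and notation.** Measurements are independent across cells and times. Put

$$
m=\Big\lceil \frac{n}{\lfloor\sqrt N\rfloor}\Big\rceil,\qquad W=\frac{\log(2N\alpha)}{\mu_{\min}^2},\qquad e_\mu(k)=\min\{1,\mu_k^2\}.
$$

Then $m\le n$ and $K\le Nm^2\le16K$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a function $f\ge0$ on $G$, write $|f|=\sum_k f(k)$.

## 4 Sweep Width and Content of an Anomaly

**Sweep width.** A *leg* is a sequence $\gamma=(\gamma_0,\dots,\gamma_{m-1})$ in $\mathbb Z^2$ with $\gamma_0=0$ and steps of length at most one. For a probability law $\lambda$ on legs and a function $f:\mathbb Z_n^2\to[0,\infty)$, define

$$
w_\lambda(f)=\frac1m\,\mathbb E_{\gamma\sim\lambda}\sum_{u\in\mathbb Z_n^2}\min\Big\{1,\ \sum_{j=0}^{m-1}f(u+\gamma_j)\Big\}. \tag{3}
$$

For $f=\mathbf 1_B$, this counts the placements of $B$ that a leg meets, per step flown. The functional is monotone and translation invariant. It satisfies $w_\lambda(f/b)\ge w_\lambda(f)/b$ for $b\ge1$.

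Let $\lambda_\theta$ be the point mass at the straight leg $\gamma_j=(j,\lfloor\theta j\rfloor)$. Let $\lambda_{\rm line}$ be the mixture of these laws over $\theta$ uniform on $[0,1]$.

**Content.** Define

$$
\mathcal H(\mu)=\min_{\mathcal Q}\Big\{\sum_{Q\in\mathcal Q}\operatorname{side}(Q)+\sum_{k\notin\bigcup\mathcal Q}\mu_k^2\Big\}, \tag{4}
$$

where $\mathcal Q$ ranges over finite families of axis-parallel lattice squares with at most $m$ cells per side. The first sum reflects the limit imposed by motion, since a UAV must enter a square through its boundary. The second reflects the limit imposed by noise.

## 5 Dispatch by Random Sweeps

Each leg law $\lambda$ defines a two-stage policy, $\mathrm{SWEEP}(\lambda)$.

### 5.1 Stage I: Offline Routes

Partition $G$ into $N$ nonempty rectangles $Q_1,\dots,Q_N$ with sides at most $m$. To do so, start with a balanced $\lfloor\sqrt N\rfloor\times\lfloor\sqrt N\rfloor$ partition and split rectangles until there are $N$. UAV $i$ stays in $Q_i$, so collisions are impossible.

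Let $Q_i^+\subset\mathbb Z^2$ be a $3m\times3m$ square containing all points within distance $m$ of $Q_i$. UAV $i$ builds a sequence of *stops* as follows.

1. Draw $\gamma\sim\lambda$ and an independent uniform point $v\in Q_i^+$.
2. List the $m$ points $v+\gamma_j$, each clamped coordinatewise to $Q_i$.
3. Add exactly $m$ transit stops in $Q_i$, chosen by a fixed rule, leading to the start of the next independently drawn leg.

Clamping does not increase distances, so the route is feasible. The UAV starts at a uniform position among the first $2m$ stops. This makes its route a stationary sequence. Different UAVs use independent randomness.

### 5.2 Stage II: Online Testing

Let $a_0$ be the largest integer power of two that is at most $\mu_{\min}$. Set

$$
J=1+\min\{\log_2(1/a_0),\ \lceil2\log_2m\rceil\},\qquad R=\big\lceil\tfrac12\log(2N\alpha)\big\rceil.
$$

Thus $J\le C\log(2m)$. Also $J=1$ when $\mu_{\min}=1$, the value used in [1].

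At each stop, the UAV draws a mark $a\in\{\pm a_02^j:0\le j<J\}$ with probability $a^2/(8J)$. These probabilities sum to at most $1/3$. With the remaining probability it draws no mark, spends one step at the stop, and moves on.

With mark $a$, it hovers and takes blocks of $16/a^2$ measurements. Let $Y_l$ be $a/4$ times the sum of block $l$, and put $S_l=\sum_{b\le l}(Y_b-2)$. The UAV moves on at the first $l$ with $S_l\le0$. It raises an alarm if $S_1,\dots,S_R$ are all positive.

One UAV also raises an alarm independently with probability $1/(2\alpha)$ at each step. This covers anomalies too faint to be found before a typical false alarm.

### 5.3 Theoretical Properties

**Theorem 1 (Reduction to Sweep Width).**

*(i) Every admissible policy $\pi$ has a leg law $\lambda_\pi$ such that, for all profiles $\mu$,*
$$
\mathrm{ARL}_1(\pi,\mu)+m\ \ge\ c\Big(\frac1\alpha+\frac{w_{\lambda_\pi}(e_\mu)}{m^2}\Big)^{-1}.
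$$

*(ii) For every $\lambda$, the policy $\mathrm{SWEEP}(\lambda)$ is admissible, and for all $\mu$ and $\tau$,*
$$
D(\mathrm{SWEEP}(\lambda),\mu,\tau)\ \le\ C\min\Big\{\alpha,\ \frac{m^2}{w_\lambda(e_\mu/J)}+W\Big\}.
$$

*Consequently, simultaneously for all $\mu$,*
$$
\mathrm{ARL}_1(\mathrm{SWEEP}(\lambda_\pi),\mu)\le CJ\big(\mathrm{ARL}_1(\pi,\mu)+m\big)+CW.
$$

The proof is in Appendix A. Up to the stated losses, the only feedback a fleet needs is the decision to keep testing the current cell. The next result compares the possible leg laws.

**Theorem 2 (Universal Near-Optimality).** *For every profile $\mu$,*
$$
\mathrm{ARL}_1^*(\mu)+m\ge c\min\Big\{\alpha,\frac{m^2}{\mathcal H(\mu)}\Big\}
$$
*and*
$$
\mathrm{ARL}_1(\mathrm{SWEEP}(\lambda_{\rm line}),\mu)\le C\min\Big\{\alpha,\frac{m^2\log(2m)}{\mathcal H(\mu)}+W\Big\}.
$$
*In particular,*
$$
\mathrm{ARL}_1(\mathrm{SWEEP}(\lambda_{\rm line}),\mu)\le C\log(2m)\big(\mathrm{ARL}_1^*(\mu)+m\big)+CW.
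$$
*If the support of $\mu$ is connected and has diameter less than $m$, then $\log(2m)$ may be replaced by $J/\mu_{\min}^2$.*

The proof is in Appendix B. For general shapes the logarithm is unavoidable, even for adaptive, centralized policies.

**Theorem 3 (Necessity of the Logarithm).** *Let $\mu_{\min}=1$. Suppose that $m$ exceeds an absolute constant and that $m^2\le\alpha\le e^m/(2N)$. There are a number $\Delta\ge m$ and a random pair $(\theta,B)$, with $\theta\in[0,1]$ and $B\subset G$, such that:*

*(i) for every outcome, $\mathrm{ARL}_1(\mathrm{SWEEP}(\lambda_\theta),\mathbf 1_B)\le C\Delta$;*

*(ii) every fixed admissible policy $\pi$ satisfies $\mathbb E_B\,\mathrm{ARL}_1(\pi,\mathbf 1_B)\ge c\,\Delta\log m$.*

The proof is in Appendix C. In this regime $W\le m\le\Delta$, so Theorems 2 and 3 together give (1).

## 6 Consequences for Learned Dispatch

**Delay across anomaly types.** One cell with shift $y$ has content $\min\{1,y^2\}$. A $b\times b$ patch with $b\le m$ and shift $|y|\le1$ has content of order $\min\{b,b^2y^2\}$. Indeed, squares of total side less than $b/2$ leave most of the patch uncovered. Up to the losses in Theorem 2, its search time is therefore

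$$
\frac KN\Big(\frac1b+\frac1{b^2y^2}\Big).
$$

Noise is the bottleneck for $b<y^{-2}$, and motion is the bottleneck for larger patches.

**What training optimizes.** Consider any distribution of profiles with uniform placement. By Theorem 1, the optimal expected delay agrees, up to the factor $CJ$ and the overheads $m$ and $W$, with

$$
\min_\lambda\ \mathbb E_\mu\big(\alpha^{-1}+m^{-2}w_\lambda(e_\mu)\big)^{-1}.
$$

This objective is convex in $\lambda$ and involves no belief state or joint action. There are exponentially many legs, and we do not claim an efficient solver.

**The role of mobility.** The gain in Theorem 3 disappears when sensors can jump.

**Proposition 1.** *Suppose that UAVs may move to any cell in one step. Every admissible policy then satisfies $\mathrm{ARL}_1(\pi,\mu)+1\ge c\min\{\alpha,m^2/|e_\mu|\}$. One policy attains $C\min\{\alpha,Jm^2/|e_\mu|+W\}$ for all $\mu$.*

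The proof ends Appendix A. For fixed $\mu_{\min}$, knowing the shape is thus worth a constant factor without the motion constraint, and up to a factor of order $\log(K/N)$ with it.

## 7 Conclusion

Route-wise detection of a uniformly placed anomaly reduces to choosing a distribution of paths. Random straight paths are within a logarithmic factor of optimal for every anomaly, and no single policy has a better guarantee in order of magnitude.

**Limitations and future work.** The constants are not optimized, and the lower bound takes effect only on very large grids. The results are therefore compatible with the finite-size gains reported in [1]. The term $m$ hides differences between policies on very large anomalies. The term $W$ hides any gain from gathering several UAVs to confirm a shift. Priors that favor some positions, anomalies that move or spread, and the spatially correlated noise allowed in [1] are not covered.

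## References

[1] X. Xia, C. Zhang, K. Liu. Learning collision-free dispatch policies for route-wise decision-dependent anomaly detection. *NeurIPS*, 2026.

[2] Q. Xu, Y. Mei, G. V. Moustakides. Optimum multi-stream sequential change-point detection with sampling control. *IEEE Trans. Inf. Theory* 67, 2021.

[3] A. Chaudhuri, G. Fellouris, A. Tajer. Round robin active sequential change detection for dependent multi-channel data. arXiv:2403.16297.

[4] V. V. Veeravalli, G. Fellouris, G. V. Moustakides. Quickest change detection with controlled sensing. arXiv:2310.17223.

[5] V. Srivastava, F. Pasqualetti, F. Bullo. Stochastic surveillance strategies for spatial quickest detection. *Int. J. Robotics Research* 32, 2013.

[6] D. Li, M. Bai, X. Xian. Data-driven pathwise sampling approaches for online anomaly detection. *Technometrics* 66, 2024.

[7] B. Guinard, A. Korman. Intermittent inverse-square Lévy walks are optimal for finding targets of all sizes. *Science Advances* 7, 2021.

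[8] M. Stromieri, E. Natale, A. Korman. Intermittent Cauchy walks enable optimal 3D search across target shapes and sizes. arXiv:2603.10655.

[9] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44, 1998.

[10] O. Bénichou, C. Loverdo, M. Moreau, R. Voituriez. Intermittent search strategies. *Rev. Mod. Phys.* 83, 2011.

[11] B. O. Koopman. *Search and Screening*. OEG Report 56, 1946.

[12] P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39, 1990.

[13] Y. Peres, B. Solomyak. How likely is Buffon's needle to fall near a planar Cantor set? *Pacific J. Math.* 204, 2002.

[14] A. Chang, P. Shmerkin, V. Suomala. Sharp Favard length of random Cantor sets. arXiv:2512.17753.

[15] I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.

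[16] M. Adler, H. Räcke, N. Sivadasan, C. Sohler, B. Vöcking. Randomized pursuit-evasion in graphs. *Combin. Probab. Comput.* 12, 2003.

[17] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi, P. Winkler. Hunter, Cauchy rabbit, and optimal Kakeya sets. *Trans. Amer. Math. Soc.* 366, 2014.

## A Proof and Lemmas of Theorem 1

We use the Gaussian bound $\mathbb P(\mathcal N(0,1)\ge x)\le e^{-x^2/2}$ for $x\ge0$, and the subadditivity of $x\mapsto\min\{1,x\}$ on $[0,\infty)$.

### A.1 The lower bound

*Proof of Theorem 1(i).* After the alarm, let the UAVs stay in place and keep measuring.

**Step 1: The leg law.** Draw $\sigma\ge0$ with probability $\mathbb P_\infty(T>\sigma)/\mathbb E_\infty T$. Run $\pi$ without a change, conditioned on $T>\sigma$, and choose a UAV $i$ uniformly. Let $\lambda_\pi$ be the law of

$$
\big(p^i_{\sigma+1+j}-p^i_{\sigma+1}\big)_{0\le j<m}.
$$

This law does not depend on $\mu$. Fix $\mu$ and put $w=w_{\lambda_\pi}(e_\mu)$.

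**Step 2: Little information is collected.** Draw $(\tau,u)$ with the weights in (2), and run the policy conditioned on $T>\tau$. Write $\bar{\mathbb P}_0$ for the resulting law without a change. Write $\bar{\mathbb P}_1$ for the law with change $\mu^u$ after $\tau$. For a multiple $t$ of $m$, put

$$
V=\sum_{s=\tau+1}^{\tau+t}\sum_i\big(\mu^u_{p_s^i}\big)^2,\qquad Z=\{T>\tau+t,\ V\le1\}.
$$

At most $t$ values of $\tau$ satisfy $\tau<T\le\tau+t$. Hence $\bar{\mathbb P}_0(T\le\tau+t)\le t/\alpha$. By subadditivity,

$$
\mathbf 1\{T>\tau+t,\ V>1\}\le\sum_{b=0}^{t/m-1}\mathbf 1\{T>\tau+bm\}\sum_i\min\Big\{1,\sum_{j<m}e_\mu(p^i_{\tau+bm+1+j}-u)\Big\}.
$$

In the expectation of term $b$, substitute $\sigma=\tau+bm$ and extend the sum to all $\sigma\ge0$. By (3) and Step 1, this expectation is at most $Nmw/K$. Since $N/K\le16/m^2$,

$$
\bar{\mathbb P}_0(Z)\ge1-t\eta,\qquad\text{where }\eta=\frac1\alpha+\frac{16w}{m^2}.
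$$

**Step 3: Change of measure.** Let $\Lambda$ be the likelihood ratio of the measurements at times $\tau+1,\dots,\tau+t$. Writing $x_s^i$ for these measurements,

$$
\Lambda^{-1}e^{-V}=\exp\Big(-\sum_{s,i}\mu^u_{p_s^i}x_s^i-\frac V2\Big).
$$

Positions are chosen before their measurements, so this variable has $\bar{\mathbb P}_0$-mean one. Thus $\bar{\mathbb E}_0[\Lambda^{-1}\mathbf 1_Z]\le e$. Cauchy–Schwarz gives

$$
\bar{\mathbb P}_0(Z)^2\le\bar{\mathbb E}_0[\Lambda\mathbf 1_Z]\ \bar{\mathbb E}_0[\Lambda^{-1}\mathbf 1_Z]\le e\,\bar{\mathbb P}_1(Z).
$$

Let $t$ be the largest multiple of $m$ not exceeding $1/(2\eta)$, possibly zero. Then

$$
\mathrm{ARL}_1(\pi,\mu)\ge t\,\bar{\mathbb P}_1(Z)\ge\frac1{4e}\Big(\frac1{2\eta}-m\Big).\qquad\square
$$

### A.2 The upper bound

Let $\bar a=a_02^{J-1}\le1$ be the largest mark. Every stop lasts at most $W_0=16R/a_0^2\le CW$ steps.

**Lemma 1 (One Stop).** *Consider a stop at a cell with constant shift $y$, where $y=0$ or $|y|\ge\mu_{\min}$. Its alarm probability $q$ satisfies*
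$$
\frac{\min\{\bar a^2,y^2\}}{64J}\le q\le\frac13,
$$
*and $q\le e^{-2R}$ if $y=0$. Its expected duration is at most $13+171\,W_0\,q$.*

*Proof.* An alarm requires a mark, so $q\le1/3$. Under mark $a$, the increments of $S_l$ have law $\mathcal N(4y/a-2,1)$. For $y=0$, this gives $q\le\mathbb P(S_R>0)\le e^{-2R}$.

For $y\ne0$, some mark $a$ has the sign of $y$ and satisfies $\frac12\min\{\bar a,|y|\}\le|a|\le|y|$. Its drift is at least $2$. Its test therefore fails to alarm with probability at most $\sum_{l\ge1}e^{-2l}<1/2$. Multiplying by $a^2/(8J)$ gives the lower bound on $q$.

A mark with $y/a\le1/4$ has drift at most $-1$. Its expected number of blocks is at most $\sum_{l\ge0}e^{-l/2}<3$, so it contributes at most $6/J$ to the expected duration. These marks and the unmarked case together contribute at most $13$.

The remaining marks have the sign of $y$ and satisfy $|a|<4|y|$. By a geometric sum, their total probability is at most $\frac8{3J}\min\{\bar a^2,y^2\}\le171q$. Each lasts at most $W_0$ steps. $\square$

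Fix $\mu$, and let $q(k)$ be the post-change alarm probability of a stop at cell $k$. For the analysis, let every UAV continue along its route after alarms. Along independent stationary routes, let $\kappa_i$ be the index of the first stop at which UAV $i$ alarms. Put $\kappa=\min_i\kappa_i$.

**Lemma 2 (Number of Stops).** $\mathbb E\kappa\le1+108\,m^2/w_\lambda(q)$.

*Proof.* Let $q_i$ equal $q$ on $Q_i$ and zero elsewhere in $\mathbb Z^2$. Let $\beta_i$ be the probability that one leg of UAV $i$ contains an alarm. Clamping fixes the points of $Q_i$, and $1-e^{-x}\ge\frac12\min\{1,x\}$. Therefore

$$
\beta_i\ge\frac1{18m^2}\,\mathbb E_\gamma\sum_{v\in\mathbb Z^2}\min\Big\{1,\sum_jq_i(v+\gamma_j)\Big\}.
$$

Sum over $i$ and group the points $v$ by residue modulo $n$. Subadditivity gives $\sum_i\beta_i\ge w_\lambda(q)/(18m)$.

Any $3m$ consecutive stops contain a whole leg. For $1\le s\le3m$, stationarity and a union bound give

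$$
\beta_i\le\lceil3m/s\rceil\,\mathbb P(\kappa_i\le s)\le\frac{6m}s\,\mathbb P(\kappa_i\le s).
$$

For $s\ge3m$, the first $s$ stops contain at least $s/(6m)$ whole legs, which are independent given the starting phase. In both cases $\mathbb P(\kappa_i>s)\le e^{-s\beta_i/(6m)}$. Multiplying over $i$ and summing over $s\ge0$ gives $\mathbb E\kappa\le1+6m/\sum_i\beta_i$. $\square$

*Proof of Theorem 1(ii).*

**Step 1: False alarms.** The independent alarm gives $\mathbb E_\infty T\le2\alpha$ and $D\le2\alpha$. At most $N$ stops begin at each time $t\le T$. In control, each would end in an alarm with conditional probability at most $e^{-2R}$. A union bound yields

$$
1\le\Big(\frac1{2\alpha}+Ne^{-2R}\Big)\mathbb E_\infty T\le\frac{\mathbb E_\infty T}{\alpha}.
$$

Thus the policy is admissible. We now ignore the independent alarm, which can only shorten the delay.

**Step 2: Conditioning on the past.** Before the change, all cells have the same measurement law. Hence the marks, measured values and stop counts up to time $\tau$ are independent of the routes. Condition on these quantities, with no alarm by time $\tau$.

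Number each UAV's stops that begin after $\tau$ by $s=1,2,\dots$. The first begins by time $\tau+W_0$. The remaining routes are independent and have their stationary laws, so Lemma 2 applies. Given the routes, the pairs (duration, alarm indicator) of these stops are independent.

**Step 3: From stops to time.** Let $q_s^i$ be the alarm probability at stop $s$ of UAV $i$. Put $h_s=\sum_iq_s^i$, and let $i^*$ be the least index with $\kappa_{i^*}=\kappa$.

Condition on the routes and all alarm indicators. These determine $\kappa$ and $i^*$. By Lemma 1 and $q_s^i\le1/3$, a stop without an alarm has conditional mean duration at most $\frac32(13+171W_0q_s^i)$. Following UAV $i^*$ to its alarm gives

$$
D\le2W_0+20\,\mathbb E\kappa+CW_0\,\mathbb E\sum_{s<\kappa}h_s.
$$

Given the routes, $\mathbb P(\kappa>s)\le e^{-(h_1+\dots+h_s)}$. Moreover,

$$
\sum_sh_se^{-(h_1+\dots+h_s)}\le\int_0^\infty e^{-x}dx=1.
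$$

Therefore

$$
D\le C(\mathbb E\kappa+W). \tag{5}
$$

**Step 4: Conclusion.** Suppose that $\bar a=1$, or that $|\mu_k|\le\bar a$ for all $k$. Then $q\ge e_\mu/(64J)$, and Lemma 2 with (5) proves the claim.

Otherwise $\bar a\ge a_0m^2$, and some cell $k$ has $q(k)\ge a_0^2m^4/(64J)$. By (3), $w_\lambda(q)\ge q(k)/m$. Since $J\le Cm$, Lemma 2 gives $\mathbb E\kappa\le C/a_0^2$. Hence $D\le CW$ in this case.

The last assertion of Theorem 1 follows from parts (i) and (ii), translation invariance, and $w_\lambda(e_\mu/J)\ge w_\lambda(e_\mu)/J$. $\square$

*Proof of Proposition 1.* In Step 2 of A.1, averaging each visit over $u$ gives $\bar{\mathbb P}_0(V>1)\le Nt|e_\mu|/K$ for every integer $t$. Step 3 of A.1 then gives the lower bound.

For the upper bound, let UAV $i$ use independent uniform stops in $Q_i$, with the same tests. Then $\mathbb P(\kappa>s)\le e^{-s|q|/m^2}$, so $\mathbb E\kappa\le1+m^2/|q|$. Apply (5) and the two cases of Step 4. $\square$

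## B Proof and Lemmas of Theorem 2

**Lemma 3 (Content Bounds Every Sweep).** *For every $\lambda$, we have $w_\lambda(e_\mu)\le3\mathcal H(\mu)$.*

*Proof.* Take an optimal family in (4). Translating a square of side $s\le m$ by one step adds at most $2s$ cells. Hence $u+\gamma$ meets that square, modulo $n$, for at most $s^2+2sm\le3sm$ values of $u$. The uncovered cells contribute at most $m\sum_{k\text{ uncovered}}\mu_k^2$ to the sum in (3). Add these bounds and divide by $m$. $\square$

**Lemma 4 (Random Lines).** $w_{\lambda_{\rm line}}(e_\mu/J)\ge c\,\mathcal H(\mu)/\log(2m)$.

*Proof.* **Step 1: A Frostman measure.** Consider the dyadic squares of side at most $m$. Set $\varphi(\{k\})=e_\mu(k)$ for $k\in G$, and $\varphi(\{k\})=0$ otherwise. For larger squares set

$$
\varphi(Q)=\min\Big\{\operatorname{side}(Q),\ \sum_{Q'\text{ child of }Q}\varphi(Q')\Big\}.
$$

By induction, $\varphi(Q)$ is the cost in (4) of some family for the part of $\mu$ in $Q$. The values of $\varphi$ on the largest dyadic squares therefore sum to at least $\mathcal H(\mu)$.

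Give each largest square mass $\varphi(Q)$. Repeatedly divide mass among children in proportion to $\varphi$. The resulting measure $\nu$ on $G$ satisfies $\nu(Q)\le\varphi(Q)$ for every dyadic square considered. In particular, $\nu\le e_\mu$ and $|\nu|\ge\mathcal H(\mu)$.

Extend $\nu$ periodically to $\mathbb Z^2$. A square of side $s\le m$ reduces modulo $n$ to at most four rectangles. Each is covered by nine dyadic squares of side $2^{\lfloor\log_2s\rfloor}$. Thus

$$
\nu(Q)\le36s\quad\text{for every square $Q$ of side }s\le m. \tag{6}
$$

**Step 2: Two moments.** Put $Y_u=\sum_j\nu(u+\gamma_j)$, so that $\sum_uY_u=m|\nu|$. If $l-j=s\ge1$, then $\gamma_l-\gamma_j=(s,y)$ with $0\le y\le s$ and $|y-\theta s|<1$. Each value of $y$ has probability at most $2/s$. Hence, for all $k$ and $j$,

$$
\sum_{l>j}\mathbb E\,\nu(k+\gamma_l-\gamma_j)\le\sum_{s=1}^{m-1}\frac2s\sum_{y=0}^s\nu\big(k+(s,y)\big)\le C\log(2m).
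$$

The last inequality holds because, by (6), each range $2^b\le s<2^{b+1}$ contributes at most $144$. Using $\nu\le1$ for the diagonal terms, we obtain $\sum_u\mathbb EY_u^2\le Cm|\nu|\log(2m)$.

**Step 3: Conclusion.** We have $\nu\le e_\mu$ and $\min\{1,Y/J\}\ge Y/(J+Y)$. Cauchy–Schwarz gives

$$
m\,w_{\lambda_{\rm line}}(e_\mu/J)\ge\sum_u\mathbb E\frac{Y_u}{J+Y_u}\ge\frac{(m|\nu|)^2}{\sum_u\mathbb E[Y_u(J+Y_u)]}\ge\frac{m|\nu|}{J+C\log(2m)}.
$$

Finally, $J\le C\log(2m)$. $\square$

Call $y-\theta x$ the *$\theta$-height* of the point $(x,y)$.

**Lemma 5 (Separated Heights).** *Suppose that $B\subset G$ lies in a square of side $m$ and contains $b$ points whose $\theta$-heights differ pairwise by at least one. Then $w_{\lambda_\theta}(\mathbf 1_B)\ge b/4$.*

*Proof.* The straight leg $\gamma$ consists of $m$ distinct points with heights in $(-1,0]$. The sets $z-\gamma$, for the $b$ given points $z$, are therefore disjoint. Their union lies in a square of side $2m\le2n$, on which reduction modulo $n$ is at most four-to-one. So at least $bm/4$ terms of (3) equal one. $\square$

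*Proof of Theorem 2.* The lower bound follows from Theorem 1(i) and Lemma 3. The upper bound follows from Theorem 1(ii) and Lemma 4. Comparing them gives the third inequality.

Now let the support $B$ be connected, with diameter $\delta<m$. Then $\mathcal H(\mu)\le\delta+1$. Take two points of $B$ at distance $\delta$, with difference $(x,y)$, and join them by a path in $B$.

Heights change by at most $2$ per step along this path. Start at its lower end, and repeatedly select the first point at least one unit higher than the last selected point. This yields at least $(|y-\theta x|+1)/3$ points with separated heights. Since $\int_0^1|y-\theta x|\,d\theta\ge\delta/4$, Lemma 5 gives $w_{\lambda_{\rm line}}(\mathbf 1_B)\ge c(\delta+1)$.

As $e_\mu\ge\mu_{\min}^2\mathbf 1_B$, it follows that $w_{\lambda_{\rm line}}(e_\mu/J)\ge c\mu_{\min}^2\mathcal H(\mu)/J$. Use this bound in place of Lemma 4. $\square$

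## C Proof and Lemmas of Theorem 3

The geometric core is the following statement, in which $\Gamma-B=\{v-z:v\in\Gamma,\ z\in B\}$.

**Proposition 2.** *Let $d=4^L$ for an integer $L\ge1$. There is an even integer $r$ with $d\le r\le2^{8d}$, and a random set*
$$
B=\{(X_y,\ y+\lfloor\theta X_y\rfloor):0\le y<r\},\qquad X_y\in\{0,\dots,r-1\},\quad\theta\in[0,1],
$$
*such that every finite connected set $\Gamma\subset\mathbb Z^2$ satisfies*
$$
\mathbb E|\Gamma-B|\le C\,(|\Gamma|+r)\,\frac rd.
$$

### C.1 Construction

We use a mixed-radix number system. Its digit positions are called *levels* and are ordered from most to least significant. They are grouped into consecutive *phases* $j=1,\dots,L$. Phase $j$ has $d_j=d2^{-j}$ levels, each of radix $M_j=16^j$. Put $r=\prod_jM_j^{d_j}$. Then

$$
\log_2r=4d\sum_{j\le L}j2^{-j}\in[2d,8d].
$$

Let $\Omega=\{0,\dots,r-1\}^2$. A *level-$\ell$ square* is a subset of $\Omega$ obtained by fixing the first $\ell-1$ digits of both coordinates. Its side $\rho_\ell$ is a multiple of $16$.

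For every digit string $(y_1,\dots,y_\ell)$, draw an independent uniform level-$\ell$ digit $\xi(y_1,\dots,y_\ell)$. If $y$ has digits $y_1,y_2,\dots$, let $X_y$ be the integer whose $\ell$-th digit is $\xi(y_1,\dots,y_\ell)$. Put

$$
F=\{(X_y,y):0\le y<r\}.
$$

Each point of $\Omega$ belongs to $F$ with probability $1/r$.

Draw $\theta$ uniformly from $[0,1]$, independently of $F$. The shear $\psi_\theta(x,y)=(x,y-\lfloor\theta x\rfloor)$ is a bijection of $\mathbb Z^2$. Set $B=\psi_\theta^{-1}(F)$.

Say that $z,z'\in\Omega$ *split at level $\ell$* if they lie in the same level-$\ell$ square and the $\ell$-th digits of their second coordinates differ. A pair splits at no more than one level. Put $g(z,z')=1/\rho_\ell$ if the pair splits at $\ell$, and $g(z,z')=0$ if it does not split.

### C.2 Hitting estimates

**Lemma 6 (First Hit).** *Let $S,A\subset\Omega$ and $h>0$. If $\sum_{z'\in A}g(z,z')\ge h$ for every $z\in S$, then*
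$$
\mathbb P(F\cap S\ne\emptyset)\le\frac{4|A|}{rh}.
$$

*Proof.* Let $y'>y$ first differ from $y$ at level $\ell$. Prefixes of $y'$ of length at least $\ell$ are not prefixes of any integer in $[0,y]$. Given $X_0,\dots,X_y$, the number $X_{y'}$ therefore shares its first $\ell-1$ digits with $X_y$, and its other digits are uniform. So for every $z'$ above row $y$,

$$
\mathbb P(z'\in F\mid X_0,\dots,X_y)=g\big((X_y,y),z'\big).
$$

Let $S^+$ consist of the points of $S$ that receive at least $h/2$ of their sum from higher rows. Conditioning on the lowest row in which $F$ meets $S^+$ gives

$$
\frac{|A|}r=\mathbb E|F\cap A|\ge\frac h2\,\mathbb P(F\cap S^+\ne\emptyset).
$$

The other points of $S$ receive at least $h/2$ from lower rows. The same argument applies to them with the row order reversed. $\square$

For $A\subset\Omega$, let $U_j(z)$ be the sum of $g(z,z')$ over those $z'\in A$ that split from $z$ at a level of phase $j$. Define

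$$
A_0=A,\qquad A_j=\{z\in A:U_j(z)<d_j/256\}\quad(1\le j\le L).
$$

**Lemma 7 (Passing Between Phases).** *For every $A\subset\Omega$,*
$$
\mathbb P(F\cap A\ne\emptyset)\le\frac1r\Big(|A_L|+1024\sum_{j=1}^L\frac{|A_{j-1}|}{d_j}\Big).
$$

*Proof.* The set $A$ is covered by $A_L$ and the sets $S_j=A_{j-1}\setminus A_j$. A union bound shows that $F$ meets $A_L$ with probability at most $|A_L|/r$.

Let $z\in S_j$, so that $U_j(z)\ge d_j/256$. We claim that every $z'$ contributing to $U_j(z)$ lies in $A_{j-1}$. This is immediate for $j=1$. For $j>1$, the points $z$ and $z'$ share all digits in phases before $j$. The function $U_{j-1}$ depends only on those digits. Hence $U_{j-1}(z')=U_{j-1}(z)$, which proves the claim.

Apply Lemma 6 to the pair $S_j,A_{j-1}$ with $h=d_j/256$, and sum over $j$. $\square$

**Lemma 8 (Few Points Escape a Phase).** *Let $\Gamma$ be finite and connected, with diameter at least $r$. Put $A(\theta,u)=\psi_\theta(\Gamma-u)\cap\Omega$. For $0\le j\le L$,*
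$$
\mathbb E_\theta\sum_{u\in\mathbb Z^2}|A_j(\theta,u)|\le C\,16^{-j}\,|\Gamma|\,r^2.
$$

*Proof.* **Step 1: Fix a point of $\Gamma$.** For fixed $v\in\Gamma$ and $\theta$, the map $u\mapsto z=\psi_\theta(v-u)$ is a bijection of $\mathbb Z^2$. This proves the case $j=0$.

For $j\ge1$, take $z$ uniform on $\Omega$ and independent of $\theta$, and set $u=v-\psi_\theta^{-1}(z)$. It suffices to prove, for each $v$, that

$$
\mathbb P\big(U_j(z)<d_j/256\big)\le C16^{-j}. \tag{7}
$$

By connectedness and the diameter bound, for each integer $1\le s\le r/2$ we can fix $v_s\in\Gamma$ at distance exactly $s$ from $v$. Write $v_s-v=(a_s,b_s)$ and $z_s=\psi_\theta(v_s-u)$. The points $z_s$ are distinct and satisfy $\|z_s-z\|_\infty\le2s$. The second coordinate of $z_s-z$ differs from $b_s-\theta a_s$ by less than one.

**Step 2: One level.** Fix a level $\ell$ of phase $j$, and write $\rho=\rho_\ell$ and $M=M_j$. Consider the $\rho/16$ integers $s\in(\rho/16,\rho/8]$. Call $s$ *aligned* if $|b_s-\theta a_s|\le\eta$, where $\eta=2\rho/M$.

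If $|a_s|\ge s/2$, alignment has probability at most $2\eta/|a_s|\le4\eta/s$. Otherwise $|b_s|=s$ and $|b_s-\theta a_s|>s/2$. Alignment is then impossible unless $4\eta/s>1$. In both cases its probability is at most $4\eta/s\le128/M$. The aligned fraction $f_\ell$ of these integers thus satisfies $\mathbb Ef_\ell\le128/M$.

Call $\ell$ *central* if both $\ell$-th digits of $z$ lie in $[M/4,3M/4)$. If $\ell$ is central, all the points $z_s$ under consideration lie in the level-$\ell$ square of $z$, because $2s\le\rho/4$. In particular, they belong to $A(\theta,u)$.

If $s$ is also not aligned, the vertical distance between $z_s$ and $z$ exceeds $2\rho/M-1\ge\rho/M$. The pair then splits at $\ell$. A central level therefore contributes at least $(1-f_\ell)/16$ to $U_j(z)$.

**Step 3: The whole phase.** The number $Z_j$ of central levels in phase $j$ is binomial with parameters $d_j$ and $1/4$. By Step 2,

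$$
U_j(z)\ge\frac1{16}\Big(Z_j-\sum_{\ell\text{ in phase }j}f_\ell\Big).
$$

Hoeffding's inequality gives $\mathbb P(Z_j<d_j/8)\le e^{-d_j/32}$. Markov's inequality gives $\mathbb P(\sum_\ell f_\ell>d_j/16)\le2048/M_j$. Outside these two events, $U_j(z)\ge d_j/256$.

Finally, $d_j=2^{2L-j}\ge2^j$, so $e^{-d_j/32}\le C16^{-j}$. This proves (7). $\square$

*Proof of Proposition 2.* Attach a horizontal segment to $\Gamma$ so that its diameter is at least $r$. This adds at most $r$ cells and can only enlarge $\Gamma-B$. For the enlarged set, $u\in\Gamma-B$ exactly when $F$ meets $A(\theta,u)$. Sum Lemma 7 over $u$, average over $\theta$, and apply Lemma 8:

$$
\mathbb E|\Gamma-B|\le C(|\Gamma|+r)\,r\Big(16^{-L}+\sum_{j=1}^L\frac{2^j\,16^{-(j-1)}}d\Big)\le C(|\Gamma|+r)\frac rd.\qquad\square
$$

### C.3 From geometry to detection delay

*Proof of Theorem 3.* Choose the largest $L$ for which $d=4^L$ satisfies $2^{8d}\le m/2$. Then $d\ge\frac1{32}\log_2(m/2)$. Take $(\theta,B)$ from Proposition 2. Since $2r\le m\le n$, we have $B\subset[0,m)^2\cap\mathbb Z^2\subset G$. Put $\Delta=m^2/r\ge m$.

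**Part (i).** The point of $B$ indexed by $y$ has $\theta$-height in $(y-1,y]$. The $r/2$ points with even index thus have separated heights. Lemma 5 gives $w_{\lambda_\theta}(\mathbf 1_B)\ge r/8$. Here $J=1$ and $W\le m$, so Theorem 1(ii) bounds the delay by $C\Delta$.

**Part (ii).** The range $\Gamma$ of any leg is connected and has at most $m$ cells. The number of $u\in\mathbb Z_n^2$ for which $u+\Gamma$ meets $B$ modulo $n$ is at most $|\Gamma-B|$. The law $\lambda_\pi$ does not depend on $B$, so Proposition 2 gives

$$
\mathbb E_B\,w_{\lambda_\pi}(\mathbf 1_B)\le\frac{Cr}{d}.
$$

The lower bound of Theorem 1(i) is convex and decreasing in the sweep width. By Jensen's inequality, $\alpha\ge m^2$ and $d\le r$,

$$
\mathbb E_B\,\mathrm{ARL}_1(\pi,\mathbf 1_B)+m\ \ge\ c\Big(\frac1\alpha+\frac{Cr}{dm^2}\Big)^{-1}\ \ge\ c\,d\,\Delta.
$$

Since $m\le\Delta$ and $d\ge c\log m$, the additive term $m$ is absorbed once $m$ exceeds an absolute constant. $\square$
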